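# Removing Constraints from Edit State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained state machines (CSMs) bring background knowledge into a stochastic edit distance by letting properties of the input string drive the transitions. When does this knowledge produce a distribution that no ordinary stochastic transducer can define? We first consider arbitrary constraints on the prefix already read. We show that if the distribution is finite-state at all, the constraint can be replaced by a regular one without changing any parameter. Our main result is that this property is decidable when the constraint is deterministic context-free. This extends Stearns' regularity theorem from languages to hidden-state edit models with unaligned outputs. In contrast, the question becomes undecidable as soon as the machine may ask whether one given letter occurs somewhere in its input. No computable function bounds the number of states needed to remove that constraint.

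## 1 Introduction

Learned edit similarities usually take the form of a probabilistic state machine [7, 15, 16]. In the conditional case, the machine assigns to an output $Y$ and an input $X$ the total probability $p(Y|X)$ of the edit scripts changing $X$ into $Y$. To supply such a model with domain knowledge, Boyer, Gandrillon, Habrard, Pellerin and Sebban [3] introduced *constrained state machines*, whose transitions depend on tests on $X$.

Their study of expressiveness raises two questions. First, they argue that a non-regular test, such as membership of the current prefix in $\{a^nb^n\}$, takes the model beyond finite-state machines. This depends on the parameters, however, because the sum over scripts may erase the effect of the test. When does the effect survive? Second, they ask whether a regular constraint can be traded for additional states, and claim that the trade makes the model larger when it is possible. When is it possible, and at what cost? The pair-HMMs of [3] cannot even remember the last letter read, so we take as unconstrained model the standard stochastic transducer, whose next state may depend on the operation just performed.

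For deterministic machines, both questions have classical answers. Stearns [18] showed that regularity of a deterministic context-free language is decidable, and Valiant [19] improved his bounds. Choffrut [4] showed how to decide whether a rational function can be computed without look-ahead. The closest quantitative result we know is due to Mathew, Penelle, Saivasan and Sreejith [13]. They decide in polynomial time whether an automaton with weights in a field, driven by a deterministic *counter*, is equivalent to a finite weighted automaton. That result covers neither a stack nor an output tape. With insertions and deletions, the weight of an input is a noncommutative power series, and different alignments can compensate for each other.

In this paper, we answer both questions.

1. For an *arbitrary* prefix constraint, a CSM is equivalent to a finite-state transducer, even one with negative weights, only if some regular constraint gives the same distribution with the same parameters (Theorem 1).
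2. For a *deterministic context-free* prefix constraint, it is decidable whether this happens, and the transducer can be built (Theorem 2). With two such constraints the problem is undecidable.
3. For the *regular* but global constraint "the letter $\star$ occurs in $X$", the problem is undecidable, and the cost in states has no computable bound (Theorem 3). Thus Choffrut's decision procedure has no probabilistic counterpart.

Section 2 gives the definitions and the algebraic setting. Section 3 treats arbitrary prefix constraints, and Section 4 presents the decision procedure. Section 5 deals with global constraints.

## 2 Definitions and Notations

### 2.1 Machines and Constraints

The input and output alphabets $\Sigma$ and $\Gamma$ are finite, and $\lambda$ is the empty string. We write $X=x_1\cdots x_{|X|}$. An edit operation is a pair $(b|a)\neq(\lambda|\lambda)$ with $a\in\Sigma\cup\{\lambda\}$ and $b\in\Gamma\cup\{\lambda\}$.

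**Definition 1** *A constraint is a function $c(X,t)$, $0\le t\le|X|$, with values in a finite set $C$. A CSM consists of a constraint, a set $Q$ of $n$ states, an initial distribution $\pi$, a stochastic $Q\times Q$ matrix $T_\kappa$ for each $\kappa\in C$, and edit probabilities $\delta_q$ such that*
$$\sum_{b\in\Gamma\cup\{\lambda\}}\delta_q(b|a)+\sum_{b\in\Gamma}\delta_q(b|\lambda)=1\qquad(q\in Q,\ a\in\Sigma).$$

In [3] each state has its own constraint; here $c$ is the tuple of their answers. In state $q$, the machine inserts a letter or consumes the next input letter, according to $\delta_q$. It then changes state according to $T_{c(X,t)}$, where $t$ letters have now been consumed. As in [15], it stops when the input is exhausted and it does not insert. We denote by $p(Y|X)$ the probability of stopping with output $Y$.

**Definition 2** *A prefix constraint is one that depends only on $x_1\cdots x_t$; we then write $c(x_1\cdots x_t)$. It is regular if its value is determined by the state of a deterministic finite automaton. It is deterministic context-free if there is a deterministic pushdown automaton (DPDA), reading every input entirely, whose state and top stack symbol determine the value whenever it is ready for the next letter.*

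The last class contains membership of the prefix in any deterministic context-free language, combined with any number of regular prefix constraints.

**Definition 3** *A weighted transducer is a finite automaton whose transitions are labeled by edit operations, with real initial, transition and final weights. Its value on $(X,Y)$ is the sum, over the paths changing $X$ into $Y$, of the products of their weights. It is a stochastic transducer if:*

- *all weights are nonnegative, and the initial weights sum to one;*
- *for each state and each $a\in\Sigma$, the total weight of the transitions consuming $a$ equals the final weight, and equals one minus the total weight of the insertions.*

The following example shows that a constraint can affect the scripts without affecting $p$. A machine first inserts one symbol with probability $1/2$, and then writes one copy of that symbol per input letter. It is therefore either *ahead* of the input or *level* with it. Whenever the prefix lies in $\{a^nb^n\}$, the two roles are exchanged on the next letter: a level machine writes two symbols, and a machine that is ahead writes none. The scripts reveal a non-regular language, yet $|Y|$ is always uniform on $\{|X|,|X|+1\}$.

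### 2.2 A Skew Field for the Outputs

Let the parameters lie in $K=\mathbb Q$ or $K=\mathbb R$. We collect the outputs in the noncommutative power series $f(X)=\sum_Yp(Y|X)\,Y\in K\langle\langle\Gamma\rangle\rangle$. Define diagonal matrices $J$ and $O_a$, a column $\beta$, and matrices $R_\kappa$ by
$$J_{qq}=\sum_{b\in\Gamma}\delta_q(b|\lambda)\,b,\qquad (O_a)_{qq}=\sum_{b\in\Gamma\cup\{\lambda\}}\delta_q(b|a)\,b,$$
$$\beta_q=1-\sum_{b\in\Gamma}\delta_q(b|\lambda),\qquad R_\kappa=(I-JT_\kappa)^{-1}.$$
Summing over scripts gives
$$f(X)=\pi R_{c(X,0)}\prod_{t=1}^{|X|}\big(O_{x_t}T_{c(X,t)}R_{c(X,t)}\big)\,\beta.\tag{1}$$

Following Harju and Karhumäki [10], we place these series in a skew field in order to use linear algebra. Our choice of skew field differs from theirs, because we also need a chain condition.

Let $\mathcal W=K\langle\mathsf x,\mathsf y\rangle/(\mathsf{yx}-\mathsf{xy}-1)$ be the Weyl algebra. It is a Noetherian domain, so it has a skew field of fractions $D_0$ (see [9]). We use the following theorem of Makar-Limanov [12]: *in characteristic zero, $D_0$ contains a free $K$-algebra on two generators.* We fix two such generators $g,g'$, and assign to the letters $b\in\Gamma$ distinct elements $g_b$ of the form $g^ig'$. These again generate a free algebra.

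Let $\zeta$ be a central variable. The substitution $b\mapsto\zeta g_b$ defines a ring morphism $K\langle\langle\Gamma\rangle\rangle\to D_0[[\zeta]]$. It is injective, since it is injective in each degree, and we identify each series with its image.

Let $D_K\subseteq D_0((\zeta))$ be the skew field of fractions of $\mathcal W[\zeta]$. A square matrix over $D_K$ that is invertible over $D_0((\zeta))$ is invertible over $D_K$. Hence all entries in (1) lie in $D_K$. We write $D=D_{\mathbb Q}$. Arithmetic and equality in $D$ are computable, since elements of $\mathcal W[\zeta]$ have normal forms and common denominators can be found by search.

**Lemma 1** *The ring $E=D\otimes_{\mathbb Q}D^{\mathrm{op}}$ is left Noetherian.*

**Proof** The subring $E_0=D\otimes_{\mathbb Q}\mathcal W[\zeta]^{\mathrm{op}}$ is obtained from $D$ by two polynomial extensions and one differential operator extension. It is left Noetherian by the skew Hilbert basis theorem [9]. By taking a common denominator, every element of $E$ can be written $(1\otimes d)^{-1}e$ with $d\in\mathcal W[\zeta]^{\mathrm{op}}$ and $e\in E_0$. So each left ideal of $E$ is generated by its intersection with $E_0$. □

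**Definition 4** *The residuals of $f:\Sigma^*\to D_K$ are the functions $f_U:V\mapsto f(UV)$. The rank of $f$ is the dimension of their left linear span.*

The next two facts are classical over a field.

**Lemma 2** *The rank of $f$ is finite if and only if $f$ has a linear representation $f(X)=\alpha'M'(x_1)\cdots M'(x_{|X|})\beta'$ over $D_K$. If the rank is $r$, a linear combination of residuals that vanishes on all strings of length less than $r$ is zero.*

**Proof** The dimension of a linear representation bounds the rank. Conversely, the span of the residuals is stable under the left linear maps $\varphi\mapsto\varphi_a$, and their matrices in a basis give a representation.

Let $\mathcal H_j$ consist of the elements of the span that vanish on all strings of length less than $j$. Then $\varphi\in\mathcal H_{j+1}$ if and only if $\varphi(\lambda)=0$ and every $\varphi_a$ lies in $\mathcal H_j$. The chain $(\mathcal H_j)$ therefore decreases strictly until it becomes constant. Its intersection is zero, so $\mathcal H_r=0$. □

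## 3 Expressiveness of Prefix Constraints

In this section the constraint need not even be computable. The proof uses descending chains of finite unions of subspaces, a tool found in [2, 5].

**Theorem 1** *For a CSM with a prefix constraint and parameters in $K$, the following are equivalent:*

*(a) $p$ is defined by a stochastic transducer;*

*(b) $p$ is defined by a weighted transducer;*

*(c) $f$ has finite rank over $D_K$;*

*(d) the constraint can be replaced by a regular prefix constraint without changing $Q,\pi,\delta,T$ or $p$.*

**Proof** Under (d), the product of the CSM with the automaton of its new constraint is a stochastic transducer with weights in $K$. Summing over insertions as in (1) turns any weighted transducer with weights in $K$ into a linear representation over $D_K$. Thus (d) implies (a) and (c). Also, (a) implies (b), and (b) implies (c) for $K=\mathbb R$. It remains to prove that (c) implies (d), for either field.

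Take a linear representation $(\alpha',M',\beta')$ of $f$, and set
$$P(a,\kappa)=(O_aT_\kappa R_\kappa)\oplus M'(a).$$
Define row vectors by
$$\mathbf u(\lambda)=(\pi R_{c(\lambda)},-\alpha'),\qquad \mathbf u(Ua)=\mathbf u(U)P(a,c(Ua)).$$
By (1), they all lie in the left subspace $W_0$ of the rows annihilating the column $\binom{\beta}{\beta'}$.

We maintain a finite list of subspaces of $W_0$ whose union contains every $\mathbf u(U)$, starting with $W_0$ alone. Suppose that for some listed $W$ and some letter $a$, there is no value $\kappa$ and listed $W'$ with $WP(a,\kappa)\subseteq W'$. We then replace $W$ by the subspaces
$$\{\mathbf u\in W:\mathbf uP(a,\kappa)\in W'\},\qquad\kappa\in C,\ W'\text{ in the current list}.$$
The union still contains every $\mathbf u(U)$, because $\mathbf u(Ua)$ belongs to some $W'$. Each step replaces a subspace by finitely many subspaces of smaller dimension, so the process stops by König's lemma.

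At the end, choose for each pair $(W,a)$ a pair $(\kappa,W')$ with $WP(a,\kappa)\subseteq W'$. This defines a finite automaton on the listed subspaces, which moves from $W$ to $W'$ on $a$ and announces $\kappa$. Start it in a subspace containing $\mathbf u(\lambda)$, with initial announcement $c(\lambda)$. Its last announcement is a regular prefix constraint. The row vectors computed with this constraint remain in $W_0$, so the new CSM also defines $f$. □

Note that the construction is effective over $D$, and that it consults only the value $c(\lambda)$. Given rational parameters and a rational target transducer, it therefore also decides whether *any* prefix constraint makes the CSM reproduce the target. It suffices to check whether some $(\pi R_\kappa,-\alpha')$ lies in a subspace of the final list.

## 4 Deterministic Context-Free Constraints

We now come to the main result.

**Theorem 2** *Given a CSM with rational parameters and a DPDA computing its prefix constraint, it is decidable whether the CSM is equivalent to a stochastic transducer. If it is, such a transducer and a regular replacement for the constraint can be computed.*

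We show that infinite rank and finite rank both have finite witnesses. Jančar [11] follows a similar plan for finiteness up to bisimilarity. The idea of deleting stack segments goes back to [18, 19].

### 4.1 General Framework

Let $S$ be the state set of the DPDA. A configuration is written $sz\rho$, with $s\in S$ and the stack symbol $z$ on top of the stack word $\rho$. Its *head* is $h=(s,z)$.

We use the usual normal form. A head is either a *reading head*, with one move for each input letter, or has a single $\lambda$-move, which pops $z$. To obtain it, a sequence of $\lambda$-moves that pops the current top is contracted into one move, and any other is merged with the next reading move. We also assume that the bottom symbol is never removed, and that the initial head is a reading head which never recurs.

For a reading head $h$ with constraint value $\kappa$, put
$$M(h,a)=T_\kappa R_\kappa O_a,\qquad\beta(h)=T_\kappa R_\kappa\beta,$$
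omitting the factor $T_\kappa$ at the initial head. The *matrix of a run* is the product of the $M(h,a)$ over its reading moves.

Let $w(U)$ be $\pi$ times the matrix of the run on $U$. For a configuration $\gamma$, let $F_\gamma(V)$ be the matrix of the run on $V$ from $\gamma$, times $\beta(h)$, where $h$ is the reading head at which this run ends. If $U$ leads to $\gamma$, Equation (1) becomes
$$f(UV)=w(U)\,F_\gamma(V).\tag{2}$$

We write $\gamma\xrightarrow{V}\gamma'$ for a run reading $V$, and denote a configuration with empty stack by its state alone. A run remains valid, with the same matrix, when a word is placed under its stack.

Finally, let $\mathcal M=D^{1\times n}\otimes_{\mathbb Q}D^{n\times1}$. It is a left $E$-module under
$$(d\otimes d')(\mathbf u\otimes\mathbf v)=d\mathbf u\otimes\mathbf vd'.$$
It is free of rank $n^2$, hence Noetherian by Lemma 1. For square matrices $A,B$ over $D$, the maps $\mathbf u\otimes\mathbf v\mapsto\mathbf uA\otimes B\mathbf v$ and $\mathbf u\otimes\mathbf v\mapsto\mathbf uA\mathbf v\in D$ are $E$-linear. We write endomorphisms on the right.

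### 4.2 Two Consequences of the Chain Condition

The first lemma will let us reduce a large pumping exponent to $n$.

**Lemma 3** *Let $\sigma$ be the endomorphism $\mathbf u\otimes\mathbf v\mapsto\mathbf uA\otimes B\mathbf v$. For all $\xi\in\mathcal M$ and $r\ge0$, the element $\xi\sigma^n$ lies in the submodule generated by the $\xi\sigma^j$ with $j\ge n+r$.*

**Proof** By counting dimensions, $A$ acts bijectively on the row space of $A^n$, and $B$ acts bijectively on the column space of $B^n$. Hence $\sigma$ is an automorphism of their tensor product $\mathcal M\sigma^n$.

Put $\eta=\xi\sigma^n$. For $j\in\mathbb Z$, let $\mathcal N_j$ be generated by the $\eta\sigma^i$ with $i\ge j$. The chain $\mathcal N_0\subseteq\mathcal N_{-1}\subseteq\cdots$ has two equal consecutive terms. Since $\mathcal N_j=\mathcal N_0\sigma^j$, all the $\mathcal N_j$ are equal. In particular, $\eta\in\mathcal N_r$. □

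The second lemma passes from powers of one element to arbitrary products. It is the semigroup form of a theorem on nil rings of endomorphisms [8], and we include the classical argument.

**Lemma 4** *Let $\Pi$ be a semigroup of nilpotent endomorphisms of a Noetherian module $\mathcal G$. Then, for some $m\ge 1$, every product of $m$ elements of $\Pi$ is zero.*

**Proof** The submodules $\{x:x\Pi^j=0\}$ are stable under $\Pi$ and increase with $j$, so they become constant. Take the quotient by their final value. We may then assume that no nonzero element is killed by all of $\Pi$, and we must show that $\mathcal G=0$.

Suppose not, and put $y_0=\mathrm{id}$. Inductively, choose $\sigma_k$ with maximal kernel among the $\sigma\in\Pi$ with $y_{k-1}\sigma\ne0$, and put $y_k=y_{k-1}\sigma_k$. By maximality, for $\tau\in\Pi$,
$$y_k\tau\ne0\ \Longrightarrow\ \ker(\sigma_k\tau)=\ker\sigma_k.\tag{3}$$
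In particular, all $y_k$ with $k\geq1$ have the same kernel.

We claim that $y_k\sigma_j=0$ for $j\le k$. Otherwise, put $\tau=\sigma_j\cdots\sigma_k$. By (3), $\ker\tau=\ker\sigma_j=\ker(\tau\sigma_j)$. If $x\tau^2=0$, then $x\tau\sigma_j=0$, and so $x\tau=0$. Thus $\ker\tau^2=\ker\tau$. As $\tau$ is nilpotent, this forces $\tau=0$, which contradicts $y_k\ne0$.

Now consider a finite relation $\sum_{k\ge j}x_ky_k=0$ with $j\ge1$. Applying $\sigma_{j+1}$ gives $x_jy_{j+1}=0$, hence $x_jy_j=0$. The nonzero submodules $\mathcal Gy_k$ therefore form an infinite direct sum, which is impossible in a Noetherian module. □

### 4.3 Witnesses of Infinite Rank

For a stack word $e$, let $\theta_e$ be the partial map on $S$ with $\theta_e(s)=s'$ when $se\xrightarrow{\lambda}s'$. A *type* is a pair $(h,\theta)$, where $h=(s,z)$ is a reading head and $\theta$ is an idempotent partial map on $S$.

**Definition 5** *A loop of type $(h,\theta)$ is a nonempty string $G$ such that $sz\xrightarrow{G}sze$ with $\theta_e=\theta$. We call $e$ its segment. A pump at $s'\in S$ is a pair $(G,H)$, where $G$ is such a loop and $s'e\xrightarrow{H}s'$.*

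Loops of one type are closed under concatenation. Pumps of one type at $s'$ form a semigroup under $(G_1,H_1)(G_2,H_2)=(G_1G_2,H_2H_1)$.

**Definition 6** *A defect of type $(h,\theta)$ is a finite sum $\psi=\sum_id_if_{UL_i}$ with $d_i\in D$. Here $U$ leads to a configuration $sz\rho$ with head $h$, each $L_i$ is empty or a loop of this type, and*
$$\sum_id_i\,w(UL_i)=0.$$

The string $UL_i$ leads to $sz\tau_i\rho$, where $\tau_i$ is empty or satisfies $\theta_{\tau_i}=\theta$. A defect thus measures what the stack remembers beyond the vectors $w$. If $G$ is a loop of the same type, then $\psi_G$ is again a defect, since every $w(UL_i)$ is multiplied by the same matrix.

**Lemma 5** *Let $\psi$ be a defect, and let $G_1,\dots,G_k$ be loops of its type with segments $e_1,\dots,e_k$. If $\psi(G_1\cdots G_kZ)\ne0$, then $Z=VH_k\cdots H_1V'$, where all $H_j$ are nonempty and, for some states $s_0,\dots,s_k$,*
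$$sz\xrightarrow{V}s_k,\qquad s_je_j\xrightarrow{H_j}s_{j-1}.$$

**Proof** Compare the runs on $Z$ from the configurations $sze_k\cdots e_1\tau_i\rho$. If they all meet the same sequence of reading heads, the value of $\psi$ is zero by (2). So they must pop the common part $ze_k\cdots e_1$, which gives the factorization.

If some $H_j$ were empty, then $s_{j-1}=\theta(s_j)$ would be fixed by $\theta$. Every run would pop $e_{j-1}\cdots e_1\tau_i$ by $\lambda$-moves and arrive at $s_{j-1}\rho$. The runs would again meet the same reading heads. □

**Proposition 1** *The rank of $f$ is finite if and only if*
$$\psi(G^nVH^nV')=0\tag{4}$$
*for every type $((s,z),\theta)$, every defect $\psi$ of this type, every pump $(G,H)$ of this type at a state $s'$, every $V$ with $sz\xrightarrow{V}s'$, and every $V'$.*

**Proof** Fix a type and a state $s'$. To a defect, written as in Definition 6, and a string $V'$, associate
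$$\xi=\sum_id_i\,w(UL_i)\otimes F_{s'\tau_i\rho}(V')\in\mathcal M.$$
A pump $(G,H)$ acts by $\sigma:\mathbf u\otimes\mathbf v\mapsto\mathbf uA\otimes B\mathbf v$, where $A$ and $B$ are the matrices of its two runs. This action respects products. A run $sz\xrightarrow{V}s'$ with matrix $A_V$ gives the map $\mathrm{ev}_V(\mathbf u\otimes\mathbf v)=\mathbf uA_V\mathbf v$. By (2),
$$\psi(GVHV')=\mathrm{ev}_V(\xi\sigma).\tag{5}$$

First, suppose that $f$ has rank $r$. For $j\ge r$, Lemma 5 shows that $\psi_{G^j}$ vanishes on all strings of length less than $r$. It is therefore zero, by Lemma 2. Hence $\mathrm{ev}_V(\xi\sigma^j)=0$ for all $j\ge r$. Lemma 3 gives $\mathrm{ev}_V(\xi\sigma^n)=0$, which is (4).

Conversely, assume (4). We proceed in three steps.

*Long products of pumps.* Let $\mathcal G$ be generated by all the tensors $\xi$ above, and let $\mathcal N$ be its submodule on which every $\mathrm{ev}_V$ vanishes. Pumps preserve $\mathcal G$, because $\xi\sigma$ is the tensor associated with $\psi_G$ and $HV'$. They preserve $\mathcal N$, because $\mathrm{ev}_V(x\sigma)=\mathrm{ev}_{GVH}(x)$.

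By (4) and (5), every pump is nilpotent on $\mathcal G/\mathcal N$. Lemma 4 yields an $m$ such that
$$\mathrm{ev}_V(\xi\sigma_1\cdots\sigma_m)=0\tag{6}$$
for all $\xi$, all $V$ and all pumps $\sigma_i$. There are finitely many types and states $s'$, so one $m$ serves for all of them.

*Long products of loops.* Put $k=m|S|$. We claim that $\psi_{G_1\cdots G_k}=0$ for every defect $\psi$ and all loops $G_j$ of its type. Otherwise, take $Z$ with $\psi(G_1\cdots G_kZ)\neq0$, and factor it as in Lemma 5.

Some state $s'$ occurs at $m+1$ indices $j_0<\dots<j_m$ of the sequence $s_0,\dots,s_k$. For $1\le i\le m$, the pair
$$(G_{j_{i-1}+1}\cdots G_{j_i},\ H_{j_i}\cdots H_{j_{i-1}+1})$$
is then a pump at $s'$. Apply (6) to these pumps, with the defect $\psi_{G_1\cdots G_{j_0}}$, the suffix $H_{j_0}\cdots H_1V'$, and the middle string $G_{j_m+1}\cdots G_kVH_k\cdots H_{j_m+1}$. We obtain $\psi(G_1\cdots G_kZ)=0$, a contradiction.

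*Bounding the stack.* Consider the stack heights at the reading heads along the run on a string $X$. Call a position *low* if no later height is smaller. The first and last positions are low. Between consecutive low positions, the height increases by at most the largest push of one move. A high final stack therefore implies many low positions.

Between two low positions with the same head $(s,z)$, the run has the form $sz\rho\to sze\rho$ and never exposes $\rho$. Color this pair of positions by $\theta_e$. The color of a monochromatic triangle is idempotent. By Ramsey's theorem, there is thus a height $h_0$ such that every $X$ ending above $h_0$ can be written
$$X=U\,G_1\cdots G_{n+k}\,U',$$
where the $G_j$ are loops of a single type.

The $n+1$ vectors $w(UG_1\cdots G_j)$, $0\le j\le n$, are linearly dependent. So, for some $j\le n$,
$$w(UG_1\cdots G_j)=\sum_{i<j}d_i\,w(UG_1\cdots G_i).$$
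This relation defines a defect, and at least $k$ loops follow $G_j$. The previous step gives
$$f_X=\sum_{i<j}d_i\,f_{UG_1\cdots G_iG_{j+1}\cdots G_{n+k}U'}.$$
All strings on the right are shorter than $X$. By induction on length, every residual is a combination of residuals of strings ending at height at most $h_0$. There are finitely many such configurations, and by (2) each contributes at most $n$ dimensions. □

### 4.4 Witnesses of Finite Rank

It remains to certify that a proposed linear representation is correct. The next statement extends the test of two morphisms on a context-free language [6] to matrices over $D$. Obtaining finite inductive certificates from a chain condition is an idea used, for commutative rings, in [17].

**Proposition 2** *Given a context-free language $L\subseteq\Delta^*$, a morphism $\mu$ from $\Delta^*$ to square matrices over $D$, a row $\mathbf u_0$ and a column $\mathbf v_0$, it is decidable whether $\mathbf u_0\mu(X)\mathbf v_0=0$ for all $X\in L$.*

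**Proof** A counterexample can be found by search, so it suffices to give certificates for positive instances. Take a grammar in Chomsky normal form, and define $\mathcal M$ with the dimension of $\mu$. A certificate assigns to each nonterminal $\mathsf A$ a finite set of pairs $(\mathbf u,\mathbf v)$, whose tensors generate a submodule $\mathcal N_{\mathsf A}$. We require the following.

1. The tensor $\mathbf u_0\otimes\mathbf v_0$ lies in the module of the start symbol.
2. For each rule $\mathsf A\to a$ with $a\in\Delta\cup\{\lambda\}$, and each pair of $\mathsf A$, we have $\mathbf u\mu(a)\mathbf v=0$.
3. For each rule $\mathsf A\to\mathsf{BC}$ and each pair of $\mathsf A$, there are columns $\mathbf v_j$ and rows $\mathbf u_j$ ($j\geq1$) with $\sum_j\mathbf v_j\mathbf u_j=I$, such that for every $j$ either $\mathbf u\otimes\mathbf v_j\in\mathcal N_{\mathsf B}$ or $\mathbf u_j\otimes\mathbf v\in\mathcal N_{\mathsf C}$.

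Certificates can be enumerated. Indeed, $D$ is computable, and a true equality of tensors follows from finitely many bilinearity relations.

Given a certificate, induction on derivations shows that $\mathbf u\otimes\mathbf v\mapsto\mathbf u\mu(X)\mathbf v$ vanishes on $\mathcal N_{\mathsf A}$ whenever $\mathsf A$ derives $X$. The inductive step is the identity
$$\mathbf u\mu(X_1X_2)\mathbf v=\sum_j\big(\mathbf u\mu(X_1)\mathbf v_j\big)\big(\mathbf u_j\mu(X_2)\mathbf v\big),$$
in which each term has a zero factor. So the instance is positive.

Conversely, take a positive instance. Let $\mathcal N_{\mathsf A}$ be generated by all $\mathbf u\otimes\mathbf v$ such that $\mathbf u\mu(X)\mathbf v=0$ for every $X$ derived from $\mathsf A$. Finitely many of these generators suffice, since $\mathcal M$ is Noetherian. Conditions 1 and 2 clearly hold.

For condition 3, choose a basis $\mathbf v_1,\dots,\mathbf v_l$ of the right span of the columns $\mu(X_2)\mathbf v$, where $X_2$ is derived from $\mathsf C$. Extend it to a basis of all columns, and let $(\mathbf u_j)$ be the dual basis. The first alternative holds for $j\le l$, and the second for $j>l$. □

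**Proof of Theorem 2** We run two searches in parallel. The first looks for a violation of (4). Each candidate consists of finitely many strings and elements of $D$, and can be checked by a finite computation.

The second enumerates the linear representations $(\alpha',M',\beta')$ over $D$, and tests each against $f$ by Proposition 2. For $L$ we take the context-free language of annotated runs $(h_1,x_1)\cdots(h_t,x_t)\,h_{t+1}$, where the $h_i$ are the successive reading heads. We set $\mu(h,a)=M(h,a)\oplus M'(a)$, and let $\mu(h)$ have first column $\binom{\beta(h)}{\beta'}$ and zeros elsewhere. Finally, $\mathbf u_0=(\pi,-\alpha')$, and $\mathbf v_0$ is the first unit column.

By Proposition 1 and Lemma 2, exactly one search succeeds. Theorem 1 then gives the answer and, in the positive case, the construction. □

The two searches use nothing about $M(h,a)$ and $\beta(h)$ except that their entries lie in $D$. They therefore also decide whether a $\mathbb Q$-weighted automaton driven by a DPDA is equivalent to a finite weighted automaton. This extends the decidability result of [13] from a counter to a stack.

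Stearns' theorem is the case of a CSM that writes, after each letter, whether the prefix belongs to a language $L$. By Theorem 1, this machine is equivalent to a transducer exactly when $L$ is regular.

The same machine shows that a second stack cannot be allowed. Given deterministic context-free languages $L_1,L_2$, let it write the conjunction of the tests for $L_1\#\{a^ib^i\}$ and $L_2\#\{a,b\}^*$. It is equivalent to a transducer if and only if $L_1\cap L_2=\emptyset$, which is undecidable.

## 5 Global Regular Constraints

We now give the machine one bit of information about its whole input.

**Theorem 3** *From a two-counter machine $\mathcal Z$, one can compute a CSM with rational parameters and a one-letter output alphabet, whose constraint reports only the last letter read and whether $\star$ occurs in $X$, such that:*

*(a) if $\mathcal Z$ halts, the CSM is equivalent to a stochastic transducer;*

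*(b) if $\mathcal Z$ runs for at least $N\geq1$ steps, every equivalent stochastic transducer has more than $N/3$ states.*

*Hence it is undecidable whether such a CSM is equivalent to a stochastic transducer. When it is, no computable function of its size bounds the number of states required.*

The last two claims follow from (a), (b) and the undecidability of halting [14].

### 5.1 Encoding the Counter Machine

Let $\Delta$ be the set of transitions of the deterministic machine $\mathcal Z$. Each one increments a counter, decrements a positive counter, or checks that a counter is zero. A string over $\Delta$ is *valid* if it is a prefix of the computation from zero counters. The tests below are adapted from those used for min-plus automata in [1].

**Lemma 6** *One can compute a nondeterministic finite automaton $\mathcal A$ over $\Sigma_0=\Delta\cup\{\#,\dashv\}$, with one initial state, no acceptance condition, and additive weights in $\{-1,0,1\}$, such that:*

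*(a) if $\mathcal Z$ halts, one run can be selected on each string so that the selected runs have bounded nonnegative weights, and those of each weight form a regular set of transition sequences;*

*(b) if $\mathcal Z$ runs for at least $N\geq1$ steps, there is a string $U$ with $|U|\ge N$ on which every run has weight at least $N$.*

**Proof** Up to the first $\dashv$, the input consists of blocks over $\Delta$, each closed by $\#$ or $\dashv$. After $\dashv$, the automaton stays in a sink of weight zero. It treats a block in one of three ways:

- it *skips* the block, with weight $0$, and then cannot read $\dashv$ as the closing letter;
- it *counts* the block, with weight equal to its length;
- it *checks* the block, with weight $1$ plus the weight of one test.

A run either checks every block, or skips blocks until it counts one and then checks all the following ones.

A test applies to a guessed prefix of the block and must end before the closing letter. There are three kinds:

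1. follow the control states, and end with weight $-1$ at a transition leaving the wrong state;
2. for one counter, add $1$ per increment and $-1$ per decrement;
3. for one counter, add $1$ per decrement and either $-1$ or $0$ per increment, and end at a zero check of this counter.

On a valid block, every test has nonnegative weight. On an invalid block, the shortest invalid prefix ends with a wrong control state, a decrement of a zero counter, or a zero check of a positive counter. The corresponding kind of test can then be given weight exactly $-1$.

For (b), let $U$ consist of $N$ copies of the valid block of length $N$, separated by $\#$ and ended by $\dashv$. A run on $U$ either counts a block or checks all $N$ blocks. In both cases its weight is at least $N$.

For (a), select the run that only skips if the string contains no $\dashv$. Otherwise, count the last valid block and check the later ones, or check all blocks if none is valid. In each check, use a fixed test of weight $-1$ determined by the shortest invalid prefix. The weight of the run is then the length of the last valid block, or zero. Since $\mathcal Z$ halts, there are finitely many valid blocks and finitely many shortest invalid prefixes. This gives boundedness and regularity. □

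From $\mathcal A$ we build an automaton $\mathcal B$ with unary output. Its states are those of $\mathcal A$, marked *open* or *closed*, and it starts open. When an open state follows a transition of weight $i$, it either writes $1-i$ symbols and stays open, or writes any smaller nonnegative number of symbols and becomes closed. Closed states follow $\mathcal A$ and write nothing.

Consider a run of $\mathcal A$ of length $t$ and weight $\omega$. Above it, $\mathcal B$ has exactly one path of each output length $0,1,\dots,t-\omega$, and only the last of these paths ends open.

### 5.2 The Constrained Machine

The input alphabet is $\Sigma_0\cup\{\circ,\star\}$. Let $d\ge1$ bound the number of transitions of $\mathcal B$ leaving a state on a letter, and put $\varepsilon=1/(2d)$. The CSM starts in a *probe* state with probability $1/3$, and in the initial state of $\mathcal B$ with probability $2/3$. It also has a *dead* state.

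- On a letter of $\Sigma_0$, a state of $\mathcal B$ follows each available transition with probability $\varepsilon$. The probe survives with probability $\varepsilon$; it then writes one symbol if $\star$ occurs in $X$, and nothing otherwise. In both cases, the remaining probability, which is at least $1/2$, leads to the dead state without output. The dead state stays dead and writes nothing.
- On $\circ$, no state changes. The dead state writes one symbol and the others write nothing.
- From the first $\star$ onwards, nothing is written.

Each step is implemented by a deletion followed by a chain of insertion states. All random choices are then transitions driven by the stated constraint, as Definition 1 requires.

**Proof of Theorem 3** (a) Consider an input containing $\star$, and let $U$ be its part before the first $\star$, with the letters $\circ$ erased. Group the outcomes by the number $t\le|U|$ of letters of $U$ that the machine survives. All outcomes in group $t$ write the same number $k_t$ of symbols on the letters $\circ$.

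In group $t$, the probe has some probability $\nu_t\le\varepsilon^t/3$. The only effect of the test for $\star$ is to move this mass from length $k_t$ to length $k_t+t$. Each path of $\mathcal B$ in group $t$ has probability at least $\frac23\varepsilon^t\cdot\frac12\ge\nu_t$. The ratio of $\nu_t$ to this probability is $1/2$ if $t=|U|$. Otherwise, it depends only on the last live state and the letter on which the machine died.

We build a transducer that simulates the CSM as if $\star$ never occurred. By Lemma 6(a), it can keep in finite memory whether the run of $\mathcal A$ it has followed is selected and, if so, its weight $\omega$. On dying, it freezes this information, together with the open or closed mark and the ratio above. On reading the first $\star$, if its run is selected, it does the following with probability equal to the ratio: it writes one more symbol if the path is closed, and $\omega$ more symbols if it is open.

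In group $t$, this moves mass $\nu_t$ along each arrow of the chain
$$k_t\to k_t+1\to\cdots\to k_t+t-\omega\to k_t+t.$$
The intermediate changes cancel, and the net effect is that of the test for $\star$. On inputs without $\star$, the two machines agree by construction.

(b) Take $U$ from Lemma 6(b), and put $X=U\circ^{|U|}$. On both $X$ and $X\star$, a dead outcome has length at least $|U|$, and a surviving path of $\mathcal B$ has length at most $|U|-N$. The surviving probe has length $0$ on $X$ and length $|U|$ on $X\star$.

Call a length *short* if it is at most $|U|-N$, and *long* if it is at least $|U|$. On both inputs every possible length is short or long, and short lengths are strictly more probable on $X$ than on $X\star$.

Suppose that an equivalent stochastic transducer has $m\le N/3$ states. Just after it consumes the last letter of $X$, the pair (state $q$, output length $j$) has the same distribution on both inputs. Fix such a pair of positive probability, and consider the terminating continuations of positive probability on either input.

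Removing a simple cycle of insertions gives another such continuation, and lowers the final length by at most $m<N$. It therefore cannot change long into short. Once no such cycle remains, the final length lies in $[j,j+3m)$, and this interval cannot contain both a short and a long length. So $(q,j)$ determines whether the output is short, in the same way for both inputs. Short outputs are then equally probable on $X$ and $X\star$, a contradiction. □

Note that the bound $3m$ leaves room for one more reading step. Part (b) thus also holds for transducers that are given an end marker.

## 6 Conclusion

In this paper, we have studied when the background knowledge in a constrained state machine can be compiled into an ordinary stochastic transducer. For knowledge about the prefix, the only obstacle is infinite rank, and removing the constraint never requires new edit probabilities. This obstacle can be decided for one deterministic stack, but not for two. For knowledge about the whole input, a single regular test already makes removal undecidable, and can save more states than any computable bound.

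Our decision procedure rests on a chain condition and comes with no complexity bound. Finding one is a natural next step. Another perspective is approximate removal, since all our results concern exact equality of distributions.
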